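# Quadratic incentive coordination for non-convex optimal control problems: a short proof of equivalence

Claude

*Autonomous unpublished manuscript*

A short proof is given of the equivalence theorem of Bromberg, Chang and Luh for the time decomposition of a non-convex optimal control problem. Suppose that the low-level algorithm is continuous, the data are continuous and are differentiable in the controls, and the control jacobian of each stage has full row rank. Then an incentive locally minimizes the high-level cost if and only if the control it generates locally minimizes the original cost. The incentive that induces a prescribed nearby trajectory is found by maximizing one function per stage over a ball. This replaces the convexification and implicit function arguments of the original proof. It also removes the need for twice differentiable subproblem values and for a large quadratic coefficient.

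## 1. Introduction

A long-horizon optimal control problem can be cut along the time axis into short subproblems, with a high-level problem to coordinate them (Chang and Luh 1985). The coordinating variables may be target states (Chang *et al.* 1989), states together with multipliers (Tang *et al.* 1991), or the coefficients of incentive terms added to the stage costs. In each case one must check that the two-level problem represents the original one faithfully.

For non-convex problems with quadratic incentives, this was done by Bromberg, Chang and Luh (1989), referred to below as BCL. Their Theorem 1 shows that local minima correspond when the low-level algorithm is continuous and the map from incentives to states is open. Their Theorem 2 replaces openness by the hypothesis that the optimal cost of each stage, as a function of its two end states, is $C^2$. To obtain openness they convexify that cost with a large quadratic term, bound its hessian, apply the implicit function theorem and patch the local inverses together. I know of no other published proof.

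The present work proves both theorems from first principles. The main point is that continuity of the algorithm and the controllability already assumed by BCL force the incentive-to-state map to be open. The proof uses only elementary properties of continuous functions on compact sets and the vanishing of the gradient at an interior minimum.

Several ingredients are borrowed. Lemma 1 and Theorem 1 below condense the argument of BCL, who work in a fixed ball and cancel the incentives between controls with the same trajectory. Such a cancellation also underlies Everett (1963). Lemma 2 is the step that differs from BCL. It adapts a classical idea of lagrangian duality and price coordination: the gradient of the dual function is the constraint residual, which therefore vanishes at an interior dual maximum (Danskin 1966, Falk 1969, Findeisen *et al.* 1980). Minimizers over a fixed ball under linear perturbations are also the subject of tilt stability (Poliquin and Rockafellar 1998, Drusvyatskiy and Lewis 2013), where the dependence on the perturbation is Lipschitz rather than merely continuous. No result of these works is invoked in the proofs.

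## 2. Problem formulation

Let $f_j:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $g_j:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous for $0\le j<M$, and let $x_0$ be given.

*Basic problem:* (P)

$$\min_u J(u),\qquad J(u)=\sum_{j=0}^{M-1}g_j(x_j,u_j),\qquad x_{j+1}=f_j(x_j,u_j) \tag{2.1}$$

The trajectory $F(u)=(x_1,\dots,x_M)$ is a continuous function of $u=(u_0,\dots,u_{M-1})$.

Fix a real number $Q$. With initial state $x$, control $v$ and incentive coefficient $q\in\mathbb R^n$, the cost of stage $j$ including its incentive is

$$L_j(x,v,q)=g_j(x,v)+\tfrac12Q\,|f_j(x,v)|^2+q\cdot f_j(x,v) \tag{2.2}$$

*Subproblem:* (P – j)

$$\min_v L_j(x_j,v,p_j) \tag{2.3}$$

A fixed algorithm returns a local minimizer of (2.3), determined by $x_j$ and $p_j$. Given $p=(p_0,\dots,p_{M-1})\in\mathbb R^{Mn}$, the subproblems are solved in order, each starting from the terminal state of its predecessor. This produces controls $u^*(p)$ and states $x^*(p)=F(u^*(p))$, with $x_0^*(p)=x_0$. By construction, $x_j^*(p)$ depends only on $p_0,\dots,p_{j-1}$.

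*High-level problem:* (P – H)

$$\min_p J^I(p),\qquad J^I(p)=J(u^*(p)) \tag{2.4}$$

**Assumption 1: Continuous algorithm**

The map $u^*$ is continuous. There are continuous radii $r_j(p)>0$ such that $u_j^*(p)$ minimizes $L_j(x_j^*(p),\cdot\,,p_j)$ over the open ball with centre $u_j^*(p)$ and radius $r_j(p)$.

**Assumption 2: One-stage controllability**

The functions $f_j$ and $g_j$ are differentiable in the control, and $\partial f_j/\partial u_j$ has rank $n$.

**Remark 1**

Assumption 1 is Assumption 4 of BCL. Assumption 2 is part of their standing framework: they differentiate $f_j$ and $g_j$ throughout, for example in their (4.8) and (4.9), and their Remark 2 records that an $n\times n$ block of $\partial f_j/\partial u_j$ is invertible. (The page listing their Assumptions 1–3 was not available to me. Only these recorded consequences are used.)

## 3. Equivalence of the high-level and basic problems

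Lemma 1 places the nearby subproblems on a common ball, and Theorem 1 deduces equivalence when $x^*$ is open. Lemma 2 shows that $x^*$ is open under Assumptions 1 and 2, which gives Theorem 2.

Throughout, fix $\bar p$ and write $\bar u=u^*(\bar p)$ and $\bar x=x^*(\bar p)$. Let $K_j$ be the closed ball about $\bar u_j$ of radius $\rho=\frac13\min_i r_i(\bar p)$. Let $P_j$ be the closed ball about $\bar p_j$ of radius $\varepsilon>0$, and put $P=P_0\times\dots\times P_{M-1}$.

**Lemma 1**

Under Assumption 1, if $\varepsilon$ is small enough, then for all $p\in P$ and all $j$ the control $u_j^*(p)$ lies in $K_j$ and minimizes $L_j(x_j^*(p),\cdot\,,p_j)$ over $K_j$.

*Proof*

By continuity, $u_j^*(p)\in K_j$ and $r_j(p)>2\rho$ on $P$ when $\varepsilon$ is small. Since $K_j$ has diameter $2\rho$, it lies inside the ball of Assumption 1. □

**Theorem 1**

Suppose that Assumption 1 holds and that $x^*$ is an open map. Then $\bar p$ is a local minimizer of $J^I$ if and only if $u^*(\bar p)$ is a local minimizer of $J$.

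*Proof*

The 'if' part holds because $J^I=J\circ u^*$ and $u^*$ is continuous.

For the converse, take $\varepsilon$ so small that Lemma 1 applies and $\bar p$ minimizes $J^I$ over $P$. The set $x^*(P)$ is a neighbourhood of $\bar x=F(\bar u)$. Hence every $u$ close enough to $\bar u$ has $u_j\in K_j$ for all $j$, and has $F(u)=x^*(p)$ for some $p\in P$. The controls $u$ and $u^*(p)$ then have the same states $x_j$, so they incur the same incentive terms in (2.2). Lemma 1 therefore gives $g_j(x_j,u_j)\ge g_j(x_j,u_j^*(p))$. Summing over $j$,

$$J(u)\ge J^I(p)\ge J^I(\bar p)=J(\bar u) \tag{3.1}$$

as required. □

**Lemma 2**

Under Assumptions 1 and 2, $x^*$ is an open map.

*Proof*

Let $\varepsilon$ be as in Lemma 1. Since $\bar p$ is arbitrary and $\varepsilon$ can be arbitrarily small, it suffices to show that $x^*(P)$ contains every $y=(y_1,\dots,y_M)$ near $\bar x$. Put $y_0=\bar x_0=x_0$ and define

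$$D_j(y,q)=\min_{v\in K_j}\,\bigl[L_j(y_j,v,q)-q\cdot y_{j+1}\bigr] \tag{3.2}$$

This function is continuous because $K_j$ is compact. For each $j$, choose $p_j$ to maximize $D_j(y,\cdot)$ over $P_j$. It will be shown that $x^*(p)=y$.

*Step 1. For $y$ near $\bar x$, each $p_j$ is interior to $P_j$.* The gradient of $L_j(\bar x_j,\cdot\,,\bar p_j)$ vanishes at $\bar u_j$. By (2.2), the gradient of $L_j(\bar x_j,\cdot\,,q)$ at $\bar u_j$ is therefore

$$(q-\bar p_j)^{\mathrm T}\,\frac{\partial f_j}{\partial u_j}(\bar x_j,\bar u_j) \tag{3.3}$$

For $q\ne\bar p_j$ this is non-zero by Assumption 2, so the centre $\bar u_j$ of $K_j$ does not attain the minimum in $D_j(\bar x,q)$. For $q=\bar p_j$ it does attain the minimum, by Lemma 1. At $y=\bar x$ and $v=\bar u_j$, the bracket in (3.2) is independent of $q$, since $f_j(\bar x_j,\bar u_j)=\bar x_{j+1}$. Hence

$$D_j(\bar x,q)<D_j(\bar x,\bar p_j)\qquad\text{for all }q\ne\bar p_j \tag{3.4}$$

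The boundary of $P_j$ is compact. So for all $y$ near enough to $\bar x$, the inequality $D_j(y,q)<D_j(y,\bar p_j)$ holds at every boundary point $q$, and no such point is a maximizer.

*Step 2. For such $y$, $x_j^*(p)=y_j$ for all $j$.* This holds for $j=0$. Suppose it holds for some $j<M$, and put $e=x_{j+1}^*(p)-y_{j+1}$. Let $p^t$ be $p$ with $p_j$ replaced by $p_j+te$, where $t>0$ is small enough that $p^t\in P$.

Changing $p_j$ does not affect $x_j^*$, so $x_j^*(p^t)=y_j$. By Lemma 1, the control $v=u_j^*(p^t)$ attains the minimum in $D_j(y,p_j+te)$. The same $v$ is a candidate in $D_j(y,p_j)$, and $f_j(y_j,v)=x_{j+1}^*(p^t)$. Together with the maximality of $p_j$, this gives

$$0\ \ge\ D_j(y,p_j+te)-D_j(y,p_j)\ \ge\ t\,e\cdot\bigl(x_{j+1}^*(p^t)-y_{j+1}\bigr) \tag{3.5}$$

Divide by $t$ and let $t\downarrow0$. Since $x^*$ is continuous, $|e|^2\le0$. Thus $x_{j+1}^*(p)=y_{j+1}$, which completes the induction. □

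**Theorem 2**

Under Assumptions 1 and 2, whatever the value of $Q$, an incentive $\bar p$ is a local minimizer of $J^I$ if and only if $u^*(\bar p)$ is a local minimizer of $J$.

*Proof*

Combine Lemma 2 and Theorem 1. □

**Remark 2**

Theorem 1 is Theorem 1 of BCL. Theorem 2 is their Theorem 2 with the hypothesis of $C^2$ solutions deleted.

Under Assumptions 1 and 2 the correspondence is also one-to-one. Indeed, if $u^*(p)=u^*(\bar p)$, then (3.3) vanishes at $q=p_j$ for each $j$, so $p=\bar p$. Hence $u^*$ maps the local minimizers of (P – H) bijectively onto those local minimizers of (P) that are generated by some incentive. As in BCL, nothing is asserted about local minimizers that the algorithm never generates.

## 4. Role of the assumptions

The proof is complete, and two examples now indicate its scope. In both, $M=n=1$ and $Q>0$. The algorithm returns a global minimizer that is continuous in $p$, so Assumption 1 holds with $r_0\equiv1$.

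**Example 1: Theorem 2 applies without $C^2$ solutions**

Let $u=(a,b)$, $f_0=a$ and $g_0=a^2+(b^2-a)^2$, so that Assumption 2 holds. For a given terminal state $a$, the least cost is $a^2+\min(a,0)^2$, attained at $b=\sqrt{\max(a,0)}$. This cost is not $C^2$ at the optimal state $a=0$. Solving the subproblem with this choice of $b$ gives

$$x^*(p)=-\frac{p}{Q+2}\quad(p\le0),\qquad x^*(p)=-\frac{p}{Q+4}\quad(p\ge0) \tag{4.1}$$

The map $x^*$ is open, but it is not differentiable at $0$ for any $Q>0$. BCL obtain differentiability of $x^*$ in their Lemma 3 from their stronger hypotheses. That property is not claimed here, and the equivalence does not need it.

**Example 2: The rank condition cannot simply be omitted**

Let $u$ be scalar, $f_0=u^2$ and $g_0=-u^2$, and take $u^*(p)=\sqrt{\max(1-p,0)/Q}$. Then $J^I(p)=0$ for $p\ge1$, so $p=2$ is a local minimizer of $J^I$. However, $u^*(2)=0$ is a strict maximizer of $J$. The rank condition fails at $u=0$.

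## 5. Conclusion

For a continuous algorithm, and under the differentiability and rank conditions of Assumption 2, every trajectory near an induced one is induced by a nearby incentive. That incentive is obtained by maximizing the dual functions (3.2). The equivalence of local minima then follows by cancelling the incentive terms. No second derivatives, convexity, or inverse function or fixed point theorems are required.
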